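# Characterizing diversity in recommendations under consumption constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user can consume only $k$ of $n$ recommended items, the best recommendations often span several categories. Peng, Raghavan, Pierson, Kleinberg, and Garg made this precise for fixed $k$ and four families of item value distributions. In each family, the limiting share of a category is proportional to a power $\gamma$ of the probability that the user prefers it.

We find, for every $\gamma\in[0,\infty]$, a necessary and sufficient condition on the value distribution for this law to hold throughout the range $k=o(n)$. We also show that no other law is possible. If the shares converge for even one user, with $k$ fixed or growing sublinearly, then their limit is a power law. Finally, we determine exactly when one value distribution gives more diverse recommendations than another for all finite $n$ and $k$.

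## 1 Introduction

Diversity is usually added to a recommender system as a separate goal, for instance by requiring that the categories in a list match the user's past consumption [2]. Peng et al. [1] showed that it can also result from maximizing the value of the few items a user consumes. Their main theorem computes the optimal amount of diversity when $k$ is fixed, $n\to\infty$, and item values are finitely supported, bounded with a power-like density, exponential, or Pareto.

These four cases suggest that diversity always follows a power law, and that lighter tails always give more of it. How much of this is true? We answer this question for all nonnegative value distributions with finite mean.

- Power laws are the only possible limits, and we characterize the distributions that produce each exponent. However, a limit need not exist, and bounded values need not keep recommendations diverse.
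- Lighter tails give more diversity at every list length, provided tails are compared in a particular stochastic order. No weaker comparison suffices.

### 1.1 Model

We use the i.i.d. model of [1]. There are $m\ge2$ item types with **likelihoods** $p_1\ge\dots\ge p_m>0$ summing to one. The user's preferred type is drawn from $p$. Items of that type have independent values with distribution $\mathcal D$, and all other items are worthless. An **optimal** set $S_{n,k}$ consists of $n$ items and maximizes the expected sum of its $k$ largest values, where $1\le k\le n$. Ties between optimal sets may be broken arbitrarily unless we say otherwise. "Every $p$" includes every $m\geq 2$.

Throughout, $X\sim\mathcal D$ is nonnegative and nonconstant, with mean $\mu<\infty$. Write $\bar F(x)=\Pr[X>x]$, and let $M\le\infty$ be the top of the support. For $u>0$, define
$$Q(u)=\inf\{x\ge0:\bar F(x)\le u\},\qquad W(u)=\mathbb E[(X-Q(u))_+].$$
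The **excess wealth** $W(u)$ is the expected gain from a new item when the item to beat sits at upper quantile $u$. It is nondecreasing and equals $\mu$ for $u\ge1$.

**Table 1.** Our results compared with those of [1].

| Question | In [1] | Here |
|---|---|---|
| When is the limit a power law? | Four families, $k$ fixed | Necessary and sufficient conditions, all $k=o(n)$ (Thm. 1) |
| Are other limits possible? | Not addressed | No (Thm. 2) |
| Do heavier tails reduce diversity? | In the limit, within the four families | Exact criterion for all $n,k$ (Thm. 3) |
| Error at finite $n$ | $O(1/n)$ for uniform values | $O(1/n)$ for all generalized Pareto values (Prop. 2) |
| When does diversity disappear? | At $k=n$ | Exact threshold for $k/n$, for atomless values (Prop. 3) |

### 1.2 An illustrative example: Light tails without diversity

Consider Steck's user [2], who wants a romance with probability $0.7$ and an action movie with probability $0.3$. With exponential values, the optimal share of romances tends to $0.7$ [1]. One might expect a lighter tail to lower this share.

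**Example 1.** Let $k=1$, and let values be distributed as a Poisson variable $N$. As $n$ grows, the share of romances has every number in $[1/2,1]$ as a limit point. The same is true for the bounded values $1-2^{-N}$.

So there are arbitrarily long optimal lists that consist almost entirely of romances. Appendix B.8 gives the calculation.

### 1.3 Intuition for our results

Suppose a list has $a$ items of the user's preferred type. A further item helps only if it beats the $k$-th best of them, which lies near upper quantile $k/a$. Its marginal value is therefore roughly $W(k/a)$, and an optimal list with $a_t$ items of type $t$ roughly equalizes $p_tW(k/a_t)$.

If $W(u)$ behaves like $u^{1/\gamma}$, this gives $a_t\propto p_t^\gamma$, and $k$ cancels. In Example 1, $W$ is instead a staircase with long flat steps. On a flat step returns do not diminish, so the most likely type takes almost every slot.

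### 1.4 Related work

The closest work is [1], whose result numbers we quote from the arXiv version. Asymptotics for the expected sum of the top $k$ values in an extreme value domain of attraction are known; see Pickands [3] for $k=1$ and Kong and Murthy [4] for a recent treatment. Together with the argument of [1], such asymptotics lead to the sufficiency half of our Theorem 1 for fixed $k$ and $0<\gamma<\infty$. Our contribution is the converses, the two endpoints, growing $k$, and the results for finite $n$.

We rely on classical regular variation [5, 6]. In particular, Theorem 2 uses the classical idea that two incommensurable scale factors suffice to test a monotone function for regular variation. The oscillation of Poisson maxima behind Example 1 goes back to Anderson [7].

Optimal sets are the outcomes of a divisor method of apportionment. Marshall, Olkin, and Pukelsheim [8] showed that such methods are ordered by majorization exactly when their divisors have a monotone ratio. The combinatorial step of Theorem 3 is their criterion, which we reprove to allow ties. The order on distributions in that theorem is the decreasing mean residual life order of Kochar and Wiens [9], written so as to allow atoms. For excess wealth and its relation to sample spacings, see [10, 11].

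## 2 Evaluating diversity

Let $r_t(S)$ be the fraction of items in $S$ that have type $t$, and let $r(S)$ be the vector of these shares.

**Definition 1** ([1]). A sequence $\{S_n\}$ is **$\gamma$-homogeneous** if, for each $t$,
$$r_t(S_n)\to\rho_t:=\frac{p_t^\gamma}{\sum_i p_i^\gamma}.$$
For $\gamma=\infty$, $\rho$ is uniform on the most likely types.

Thus $\gamma=0$ gives equal shares and $\gamma=1$ gives proportional shares.

A function $f$ is **regularly varying** with index $\sigma$ at $0$ (or at $\infty$) if it is positive near that point and $f(\lambda x)/f(x)\to\lambda^\sigma$ there for every $\lambda>0$.

**Definition 2.** The **tail class** $\mathcal T_\gamma$ consists of the distributions satisfying the following condition.

- **[Bounded, $0\le\gamma<1$]** $M<\infty$, and $y\mapsto\bar F(M-y)$ is regularly varying at $0$ with index $\gamma/(1-\gamma)$.
- **[Gumbel, $\gamma=1$]** For some positive function $b$ and all real $y$, $\bar F(x+yb(x))/\bar F(x)\to e^{-y}$ as $x\uparrow M$.
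- **[Heavy tail, $1<\gamma<\infty$]** $\bar F$ is regularly varying at $\infty$ with index $-\gamma/(\gamma-1)$.
- **[Very heavy tail, $\gamma=\infty$]** $M=\infty$, and $\mathbb E[X\mid X>x]/x\to\infty$ as $x\to\infty$.

## 3 Main results

We first characterize the distributions behind each exponent, then rule out other limits, and then turn to finite $n$. Section 4 outlines the arguments, and Appendix B contains the proofs.

### 3.1 Distributions that induce $\gamma$-homogeneity

**Theorem 1.** *The following hold.*

*(i) Let $\gamma\in[0,\infty]$. The sequence $\{S_{n,k_n}\}$ is $\gamma$-homogeneous for every $p$ and every $k_n=o(n)$ if and only if $\mathcal D\in\mathcal T_\gamma$.*

*(ii) We have $\liminf_n\min_t r_t(S_{n,k_n})>0$ for every $p$ and every $k_n=o(n)$ if and only if there is $\lambda>1$ such that $W(u)\le\frac12W(\lambda u)$ for all small $u$.*

The four families of [1, Theorem 1] lie in $\mathcal T_0$, $\mathcal T_{\beta/(\beta+1)}$, $\mathcal T_1$, and $\mathcal T_{\alpha/(\alpha-1)}$, in the notation used there. Part (i) needs no density and allows $k$ to grow. It shows, for example, that gamma, Weibull, and lognormal values all give proportional shares. Part (ii) says when every type keeps a constant share, whether or not the shares converge.

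### 3.2 No other limits are possible

Peng et al. remark that it is perhaps surprising that a single exponent describes so many settings. The next theorem shows that this is forced.

Call $p$ **lattice** if all the numbers $\log(p_s/p_t)$ lie in $\tau\mathbb Z$ for some $\tau>0$. For $m\ge3$, almost every $p$ is non-lattice.

**Theorem 2.** *Fix a nondecreasing sequence $k_n=o(n)$, possibly constant.*

*(i) If $r(S_{n,k_n})$ converges for a given $p$, then $\{S_{n,k_n}\}$ is $\gamma$-homogeneous at that $p$ for some $\gamma\in[0,\infty]$.*

*(ii) Let $0<\gamma<\infty$. If $\{S_{n,k_n}\}$ is $\gamma$-homogeneous for one non-lattice $p$, then $\mathcal D\in\mathcal T_\gamma$. This implication fails for every lattice $p$.*

*(iii) If $\{S_{n,k_n}\}$ is $\infty$-homogeneous for every $p$, then $\mathcal D\in\mathcal T_\infty$.*

*(iv) Let $k$ be constant and $p$ nonuniform. Then $\{S_{n,k}\}$ is $0$-homogeneous if and only if*
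$$\text{for every }K>0\text{ and all small }u,\text{ some }\lambda\ge1\text{ satisfies }W(\lambda u)\ge e^{K\lambda}W(u).\tag{Z}$$

By part (ii) and Theorem 1, a positive finite exponent for one generic user at $k=1$ determines the limit for all users and all $k=o(n)$. We also obtain a complete answer in the original setting of [1].

**Corollary 1.** *Fix $k$. The shares $r(S_{n,k})$ converge for every $p$ if and only if (Z) holds or $\mathcal D\in\mathcal T_\gamma$ for some $\gamma\in(0,\infty]$.*

Equal representation is the one case in which fixed and growing $k$ require different conditions. Let $X=1-e^{-N^2}$ with $\Pr[N=j]=2^{-j}$ for $j\ge1$. On $[2^{-j},2^{-j+1})$, $W$ is a constant asymptotic to $2^{-j}e^{-j^2}$, so (Z) holds with $\lambda=2$. But $\bar F$ halves at each atom, so $\mathcal D\notin\mathcal T_0$.

### 3.3 Finite $n$ and general $k$

Let $\mathcal D'$ be a second distribution, with excess wealth $W'$ and optimal sets $S'_{n,k}$. Write $\mathcal D\preceq\mathcal D'$ if
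$$W(u)W'(v)\le W(v)W'(u)\qquad\text{for all }0<u<v\le1.$$
When $W'>0$, this says that $W/W'$ is nondecreasing. In this subsection we break ties by choosing the lexicographically largest share vector.

**Theorem 3.** *We have $\mathcal D\preceq\mathcal D'$ if and only if, for all $p$, $n$, $k$, and $i\le m$,*
$$\sum_{t\le i}r_t(S_{n,k})\le\sum_{t\le i}r_t(S'_{n,k}).$$

The natural benchmarks are the generalized Pareto distributions, for which $W$ is a multiple of a power on $(0,1)$. They include the uniform, $\mathrm{Beta}(1,\beta)$, exponential, and Pareto distributions.

**Proposition 2.** *Let $0<\gamma<\infty$ and $c=\max\{1,1/\gamma\}$. Suppose $k<\rho_m(n-m)-c$, and put $\delta=m(1+c)/n$.*

*(i) If $W(u)/u^{1/\gamma}$ is constant on $(0,1)$, then $\left|\sum_{t\in T}(r_t(S_{n,k})-\rho_t)\right|\le\delta$ for every set $T$ of types.*

*(ii) If $W(u)/u^{1/\gamma}$ is nondecreasing on $(0,1]$, then $\sum_{t\le i}(r_t(S_{n,k})-\rho_t)\le\delta$ for every $i$. If it is nonincreasing, these sums are at least $-\delta$.*

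For continuous $\mathcal D$, the ratio $W(u)/u$ is the mean residual life at $Q(u)$. So if $\mathcal D$ has an increasing hazard rate and $k<p_m(n-m)-1$, the $i$ most likely types together receive at most $2m$ items beyond their proportional share.

**A result for $k$ proportional to $n$.** Complete homogeneity can set in well before $k=n$. Below, $W(v-)$ denotes a left limit, with $\kappa/0=\infty$ and $W(\infty-)=\mu$.

**Proposition 3.** *Suppose $\mathcal D$ has no atoms, the $p_t$ are distinct, and $k_n/n\to\kappa\in(0,1]$. Then $r(S_{n,k_n})$ converges to the unique probability vector $r$ satisfying*
$$p_sW((\kappa/r_s)-)\le p_tW(\kappa/r_t)\qquad\text{for all }s,t\text{ with }r_t>0.\tag{1}$$
*In particular, $r_1=1$ if and only if $W(\kappa)\ge\mu p_2/p_1$.*

The threshold is $\kappa=p_2/p_1$ for exponential values and $\kappa=\sqrt{p_2/p_1}$ for values uniform on $[0,1]$.

## 4 Sketch of Proofs

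Let $h_k(a)$ be the expected sum of the largest $\min\{k,a\}$ of $a$ draws from $\mathcal D$. An optimal set maximizes $\sum_tp_th_k(a_t)$ subject to $\sum_ta_t=n$. The proofs in [1] estimate $h_k$ separately for each family. We work with its increments, which satisfy the exact identity
$$\Delta_k(a):=h_k(a+1)-h_k(a)=\mathbb E[W(B_{k,a})].\tag{2}$$
Here $B_{k,a}$ is the $k$-th smallest of $a$ independent uniform variables on $[0,1]$, and $B_{k,a}=1$ if $a<k$.

For $\gamma>0$, membership in $\mathcal T_\gamma$ is equivalent to regular variation of $W$ with index $1/\gamma$. Identity (2) passes this property to $\Delta_k$ for all $k=o(n)$. An exchange argument then determines the shares.

For the converses, each pair of types in a convergent sequence gives an inequality comparing marginal values at two scales, and these inequalities can be composed. If the shares were not a power law, some composition would make marginal values increase with $a$, which is impossible. For non-lattice $p$, the compositions reach a dense set of scale factors, and this forces regular variation.

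For finite $n$, the variables $B_{k,a}$ have a monotone likelihood ratio in $a$. This turns monotonicity of $W/W'$ into monotonicity of the ratio of marginal values.

## 5 Conclusion

In the i.i.d. model of [1], optimal diversity is governed by the excess wealth function. Its behavior near zero decides whether the shares converge and to what limit. Ratios of excess wealth functions decide which distribution gives more diversity at every list length.

**Limitations and future work.** All types share one value distribution. We characterize equal representation for fixed $k$ and for all $k=o(n)$ at once, but not along one prescribed unbounded sequence $k_n$. Our explicit error bounds require the shape conditions of Proposition 2.

**Broader impacts.** Example 1 shows that modeling consumption constraints does not by itself protect a user's less common interests. A platform that wants to guarantee their representation may still need to impose it.

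## References

[1] K. Peng, M. Raghavan, E. Pierson, J. Kleinberg, and N. Garg. Reconciling the accuracy-diversity trade-off in recommendations. arXiv:2307.15142, 2023. Conference version in *WWW*, 2024.

[2] H. Steck. Calibrated recommendations. In *RecSys*, 2018.

[3] J. Pickands III. Moment convergence of sample extremes. *Annals of Mathematical Statistics*, 39, 1968.

[4] J. Kong and K. Murthy. Multiunit i.i.d. prophet inequalities via extreme value asymptotics. arXiv:2602.18756, 2026.

[5] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[6] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[7] C. W. Anderson. Extreme value theory for a class of discrete distributions with applications to some stochastic processes. *Journal of Applied Probability*, 7, 1970.

[8] A. W. Marshall, I. Olkin, and F. Pukelsheim. A majorization comparison of apportionment methods in proportional representation. *Social Choice and Welfare*, 19:885–900, 2002.

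[9] S. C. Kochar and D. P. Wiens. Partial orderings of distributions with respect to their aging properties. *Naval Research Logistics*, 34, 1987.

[10] M. Shaked and J. G. Shanthikumar. Two variability orders. *Probability in the Engineering and Informational Sciences*, 12, 1998.

[11] S. Kochar, X. Li, and M. Xu. Excess wealth order and sample spacings. *Statistical Methodology*, 4:385–392, 2007.

[12] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8, 2000.

## A Generalizations

### A.1 Preference for multiple item types

Suppose the user prefers a nonempty set $T$ of types with probability $p_T$. The objective becomes $\sum_Tp_Th_k(a(T))$, where $a(T)=\sum_{t\in T}a_t$ and sums run over sets with $p_T>0$. Peng et al. treat two types with Bernoulli values and leave other cases open. For $0<\gamma<\infty$, the limiting shares maximize an $\alpha$-fair utility in the sense of [12], with $\alpha=1/\gamma$.

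**Proposition 4.** *Let $\mathcal D\in\mathcal T_\gamma$ with $0<\gamma<\infty$, and let $k_n=o(n)$. Every limit point $r$ of the optimal shares maximizes $\sum_Tp_T\int_1^{r(T)}x^{-1/\gamma}dx$ over probability vectors.*

*Proof.* By (9) below and monotonicity, along a further subsequence we have $\Delta_{k_n}(b_n)/\Delta_{k_n}(n)\to x^{-1/\gamma}\in(0,\infty]$ whenever $b_n/n\to x\ge0$. Let $r_t>0$. Moving an item from type $t$ to type $s$ cannot help, so
$$\sum_{T\ni s,\ T\not\ni t}p_T\,r(T)^{-1/\gamma}\le\sum_{T\ni t,\ T\not\ni s}p_T\,r(T)^{-1/\gamma}<\infty.$$
Hence every $r(T)$ is positive, and $r$ satisfies the first-order conditions of this concave program. ∎

### A.2 Values of both signs

Suppose $X$ is integrable and can be negative. Replacing $X$ by $X_+$ can only raise the objective, and it leaves the objective unchanged when $n-a_t\ge k$ for all $t$. If the law of $X_+$ is in $\mathcal T_\gamma$ with $\gamma<\infty$ and $k=o(n)$, then by Theorem 1 its optimal sets have this property for large $n$. The two problems then have the same optimal sets. In particular, Gaussian values give proportional shares.

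## B Proofs

We write $\theta=1/\gamma$. Given a sequence $k_n$, put
$$w_n=k_n/n,\qquad g_n(x)=\Delta_{k_n}(\lfloor xn\rfloor).$$

For $x\ge0$, we have $\bar F(x)\le u$ exactly when $x\ge Q(u)$. Hence $W(u)=\int_0^\infty\bar F(x)\mathbf 1\{\bar F(x)\le u\}\,dx$. So $W$ is right-continuous, and $dW$ is the image of the measure $\bar F(x)\,dx$ under $\bar F$. It follows that
$$Q(u)-Q(v)=\int_{(u,v]}\frac{dW(z)}z\qquad(0<u<v).\tag{3}$$
Since $X$ is nonconstant, $0<\bar F<1$ on some interval. In particular, $W(u)>0$ for some $u<1$.

For $a\ge k$, the density of $B_{k,a}$ is $f_{k,a}(u)=k\binom aku^{k-1}(1-u)^{a-k}$. We use the following standard facts, where $k\le a<b$.

- **(U1)** The ratio $f_{k,b}/f_{k,a}$ is decreasing. Also, $B_{k,b}$ has the law of $B_{k,a}V$, where $V$ is an independent copy of $B_{a+1,b}$.
- **(U2)** $\mathbb E[B_{k,a}^\sigma]=\frac{\Gamma(k+\sigma)\Gamma(a+1)}{\Gamma(k)\Gamma(a+1+\sigma)}$ for $\sigma\geq0$. Hence $\mathbb E[(aB_{k,a}/k)^j]\le j!$ for integers $j\ge0$.
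- **(U3)** If $k$ is fixed and $a\to\infty$, then $aB_{k,a}/k$ converges in law to $Y=\mathrm{Gamma}(k,1)/k$. If $k\to\infty$, it converges in probability to $Y=1$, since its mean is $a/(a+1)$ and its variance is at most $1/k$.

### B.1 A central lemma

**Lemma B.1.**

*(i) Identity (2) holds. The function $\Delta_k$ is positive and nonincreasing, and it is strictly decreasing on $a\ge k-1$. Moreover,*
$$\Delta_k(a)\ge W(u)(1-u)^a\qquad(0<u<1).\tag{4}$$

*(ii) Every optimal allocation satisfies*
$$p_s\Delta_k(a_s)\le p_t\Delta_k(a_t-1)\qquad\text{whenever }a_t\ge1.\tag{5}$$

*(iii) Suppose $r(S_{n,k_n})\to r$ along a subsequence. For fixed $y>r_s$ and $0<x<r_t$, all large $n$ in the subsequence satisfy*
$$p_s\,g_n(y)\le p_t\,g_n(x).\tag{6}$$
*If also $k_n=o(n)$, then types with equal likelihoods have equal shares in $r$.*

*Proof.* If $U$ is uniform, then $Q(U)\sim\mathcal D$. So the $k$-th largest of $a$ draws, taken to be $0$ when $a<k$, has the law of $Q(B_{k,a})$. A new draw $X$ raises the top-$k$ sum by $(X-Q(B_{k,a}))_+$, which proves (2). By Fubini's theorem,
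$$\Delta_k(a)=\int_0^\infty\bar F(x)\Pr[\mathrm{Bin}(a,\bar F(x))<k]\,dx.\tag{7}$$
This gives positivity and both monotonicity claims. Inequality (4) follows from $\Pr[B_{k,a}\ge u]\ge(1-u)^a$.

Inequality (5) says that moving one item from type $t$ to type $s$ does not help. For $s=t$ it is monotonicity. Inequality (6) follows from (5) and monotonicity. Finally, if $p_s=p_t$ and $a_t\ge k+1$, then (5) and strict monotonicity give $a_s\ge a_t-1$. So $r_s\geq r_t$ when $k_n=o(n)$, and equality holds by symmetry. ∎

### B.2 Tail classes in terms of excess wealth

Call a nondecreasing function $f\ge0$ **rapid** if, for all $\lambda>1$ and $\varepsilon>0$, we have $f(u)\le\varepsilon f(\lambda u)$ for all small $u$.

**Lemma B.2.** *For $\gamma\in(0,\infty]$, $\mathcal D\in\mathcal T_\gamma$ if and only if $W$ is regularly varying at $0$ with index $\theta$. Also, $\mathcal D\in\mathcal T_0$ if and only if $W$ is rapid.*

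*Proof.* **Case 1: $0<\gamma<\infty$.** Here $\mathcal T_\gamma$ is the max-domain of attraction with extreme value index $1-\theta$. By [5, Theorems 1.1.6 and 1.2.1], $\mathcal D\in\mathcal T_\gamma$ if and only if there is a positive function $A$ such that
$$\lim_{u\downarrow0}\frac{Q(xu)-Q(u)}{A(u)}=\int_x^1y^{\theta-2}dy\qquad\text{for all }x>0.\tag{8}$$

If $W$ is regularly varying with index $\theta$, the measures $dW(uy)/W(u)$ converge vaguely to $\theta y^{\theta-1}dy$. Then (3) gives (8) with $A(u)=\theta W(u)/u$.

Conversely, assume (8). Evaluating $Q(xu/2)-Q(xu)$ from the base points $u$ and $xu$ shows that $A(xu)/A(u)\to x^{\theta-1}$. Fix $\eta$ with $\max\{0,1-\theta\}<\eta<1$. For small $u$, we have $A(u/2)\le2^\eta A(u)$ and $Q(u/2)-Q(u)\le CA(u)$. Summing over dyadic scales gives $Q(xu)-Q(u)\le C'x^{-\eta}A(u)$ for $0<x<1$. By dominated convergence,
$$W(u)=u\int_0^1(Q(xu)-Q(u))\,dx\sim uA(u)/\theta.$$
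So $W$ is regularly varying with index $\theta$.

**Case 2: $\gamma=\infty$.** We show that both conditions are equivalent to $uQ(u)=o(W(u))$.

If this holds, then $W>0$, and (3) gives $W(2u)-W(u)\le2uQ(u)=o(W(u))$. Since $W$ is monotone, it is regularly varying with index $0$. Conversely, suppose $W$ has index $0$. Since $W$ is bounded, $W(2^ju)\le C(3/2)^jW(u)$ for all small $u$ and all $j\ge0$. By (3) and dominated convergence,
$$\frac{uQ(u)}{W(u)}\le\sum_{j\ge0}2^{-j}\,\frac{W(2^{j+1}u)-W(2^ju)}{W(u)}\to0.$$

Next, $\mathcal D\in\mathcal T_\infty$ means that $M=\infty$ and $e(x):=x\bar F(x)/\int_x^\infty\bar F\to0$. Since $\bar F(x)>u$ for $x<Q(u)$, this implies
$$uQ(u)/W(u)\le\limsup_{x\uparrow Q(u)}e(x)\to0.$$
Conversely, $uQ(u)=o(W(u))$ forces $M=\infty$, because $W(u)\le uM$ and $Q(u)\to M$. Taking $u=\bar F(x)/2$ gives $Q(u)>x$, and so $e(x)\le2uQ(u)/W(u)\to0$.

**Case 3: $\gamma=0$.** If there is an atom at $M$, then $W$ vanishes near $0$ and both conditions hold. Otherwise $W>0$. Put
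$$R(u)=M-Q(u)=\int_{(0,u]}\frac{dW(z)}z\ge\frac{W(u)}u.$$
If $W$ is rapid, then for small $u$ we have $R(u)\le\sum_{j\ge0}2^{j+1}W(2^{-j}u)/u\le4W(u)/u$. If $R$ is finite and rapid, then for small $u$ we have $W(u)\ge\frac u2(R(u)-R(u/2))\ge uR(u)/4$. So $W$ is rapid exactly when $M<\infty$ and $R$ is rapid.

For $M<\infty$, let $P(y)=\bar F(M-y)$. Both $P$ and $R$ are positive and tend to $0$ at $0$. For small $y$, we have $R(u)\ge y$ exactly when $P(y)\le u$. Fix $\lambda>1$.

If $R$ is rapid, take $u=P(y)$. For small $y$ we get $R(\lambda u)\ge2y$, so $P(2y)\le\lambda P(y)$. Thus $P$ has index $0$. If $P$ has index $0$, take $y=R(u)$. For small $u$ we get $P(y/\varepsilon)\le\lambda u$, so $R(\lambda u)\ge R(u)/\varepsilon$. Thus $R$ is rapid. ∎

### B.3 From excess wealth to marginal values

Call $W$ **doubling** if $0<W(2u)\le CW(u)$ for all $u>0$. It suffices to check this for small $u$, so a regularly varying $W$ is doubling.

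**Lemma B.3.**

*(i) If $W$ is doubling, the variables $W(B_{k,a})/W(k/a)$, for $1\le k\le a$, are uniformly integrable.*

*(ii) Let $\lambda>1$, and suppose $W(u)\le\varepsilon W(\lambda u)$ for all small $u$. If $k_n=o(n)$ and $x>\lambda y>0$, then $\limsup g_n(x)/g_n(y)\le\varepsilon$.*

*(iii) If $w_n\to\kappa>0$, then every limit point of $g_n(x)$ lies in $[W((\kappa/x)-),W(\kappa/x)]$.*

*Proof.* (i) For some integer $j$, doubling gives $W(yu)\le C\max\{1,y\}^jW(u)$ for all $y,u>0$. By (U2), the second moments are bounded.

(ii) Choose $0<\delta'<\delta<1$ such that $W(\delta')>0$ and $W(u/\lambda)\le\varepsilon W(u)$ for $u\le\delta$. If $W>0$, any small $\delta$ works. Otherwise $q=\inf\{u:W(u)>0\}$ lies in $(0,1)$, and we take $q<\delta'<\delta<\min\{1,\lambda q\}$.

Let $k=k_n$, $a=\lfloor yn\rfloor$, and $b=\lfloor xn\rfloor$. With $V$ as in (U1),
$$\Delta_k(b)=\mathbb E[W(B_{k,a}V)]\le(\varepsilon+\Pr[V>1/\lambda])\,\Delta_k(a)+\mu\Pr[B_{k,a}>\delta].$$
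By (U3), $V\to y/x<1/\lambda$ in probability. A union bound gives
$$\Pr[B_{k,a}>\delta]\le\binom a{k-1}(1-\delta)^{a-k+1}=(1-\delta)^ae^{o(n)}.$$
This is $o(\Delta_k(a))$, by (4) with $u=\delta'$.

(iii) If $\kappa>x$, then $g_n(x)=\mu$ for large $n$. Otherwise $B_{k_n,\lfloor xn\rfloor}\to\kappa/x$ in probability. The claim follows because $W$ is bounded, nondecreasing, and right-continuous. ∎

### B.4 Proof of Theorem 1

**Part (i) for $\gamma>0$.** Let $\mathcal D\in\mathcal T_\gamma$, and let $r$ be a limit point of the shares. Pass to a subsequence converging to $r$ on which $k_n$ is constant or tends to infinity. By Lemma B.2 and monotonicity, $W(yu)/W(u)\to y^\theta$ locally uniformly in $y>0$. Then (U3) and Lemma B.3(i) give, for each $x>0$,
$$g_n(x)\sim\mathbb E[Y^\theta]\,W(w_n)\,x^{-\theta}.\tag{9}$$
By (6), $p_sx^\theta\le p_ty^\theta$ whenever $y>r_s$ and $0<x<r_t$.

If $\theta>0$, this gives $p_sr_t^\theta\le p_tr_s^\theta$ for all $s,t$. Equality holds by symmetry, so $r=\rho$. If $\theta=0$, only the most likely types have positive shares. Their shares are equal by Lemma B.1(iii), so again $r=\rho$.

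Necessity follows from Theorem 2(ii) and (iii), whose proofs do not use Theorem 1.

**Part (i) for $\gamma=0$.** If $W$ is rapid, Lemma B.3(ii) gives $g_n(x)/g_n(y)\to0$ for all $x>y>0$. Then (6) rules out $r_s<r_t$ at any limit point.

If $W$ is not rapid, there are $\lambda>1$, $\varepsilon\in(0,1)$, and $u_j\to0$ with $W(u_j)>\varepsilon W(\lambda u_j)$. Take two types with $p_2/p_1=\varepsilon$. Fix $0<x<\frac12<y$ with $y/x<\lambda$, and choose $\kappa_j\in(yu_j,\lambda xu_j)$. By Lemma B.3(iii), we can choose increasing $n_j$ so large that, with $k_{n_j}=\lceil\kappa_jn_j\rceil$,
$$p_1g_{n_j}(y)>p_2g_{n_j}(x).$$
Set $k_n=1$ for all other $n$. Then $k_n=o(n)$, and by (6) the shares cannot tend to $(\frac12,\frac12)$.

**Part (ii).** If the condition holds, then for each $j$ we have $W(u)\le2^{-j}W(\lambda^ju)$ for small $u$. Suppose a limit point has $r_s=0$, and take $t$ and $x$ with $0<x<r_t$. Choose $j$ with $2^{-j}<p_s/p_t$, and then $0<y<x/\lambda^j$. Lemma B.3(ii) contradicts (6).

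If the condition fails, then for each $j\ge3$ there is $u_j<1/j$ with $W(u_j)>\frac12W(4ju_j)$. Take $p=(\frac23,\frac13)$ and $\kappa_j=3u_j$. As above, we obtain $k_n=o(n)$ and $n_j$ with $p_1g_{n_j}(2)>p_2g_{n_j}(1/j)$. Suppose a limit point along $n_j$ had $r_2>0$. For $0<x<r_2$, (6) would give $p_1g_{n_j}(2)\le p_2g_{n_j}(x)\le p_2g_{n_j}(1/j)$ for infinitely many $j$. So the share of type 2 tends to $0$ along $n_j$. ∎

### B.5 Proof of Theorem 2 and Corollary 1

The sequence $k_n$ either equals some $k$ eventually or tends to infinity. In the first case let $\phi(u)=\Delta_k(\lfloor k/u\rfloor)$, and in the second let $\phi=W$. In both cases $\phi$ is nondecreasing and does not depend on $p$. When $\phi>0$, define
$$\mathcal C=\Big\{(\ell,c)\in\mathbb R^2:\ \liminf_{u\downarrow0}\frac{\phi(e^{\ell'}u)}{\phi(u)}\ge e^c\text{ for every }\ell'>\ell\Big\}.$$
This set is closed under addition. Since $\phi$ is nondecreasing, $\mathcal C$ misses the quadrant $\{\ell<0,\ c>0\}$.

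**Lemma B.4.** *Suppose $r(S_{n,k_n})\to r$. If $k_n\to\infty$, suppose also that $r$ is not uniform. Then $\phi>0$, and $(\ell,\log(p_s/p_t))\in\mathcal C$ whenever $r_t>0$ and $e^\ell\ge r_s/r_t$.*

*Proof.* We have $w_n\to0$ and $w_{n+1}\ge w_nn/(n+1)$. So if $n(v)$ is the last $n$ with $w_n>v$, then
$$n(v)\to\infty\quad\text{and}\quad v<w_{n(v)}=(1+o(1))v\qquad\text{as }v\downarrow0.\tag{10}$$
We claim that $\phi>0$ and that, for $x>0$ and $0<\eta<1$,
$$(1-o(1))\,\phi\big((1-\eta)w_n/x\big)\le g_n(x)\le(1+o(1))\,\phi\big((1+\eta)w_n/x\big).\tag{11}$$
For eventually constant $k_n$ this is immediate, since $g_n(x)=\phi(w_n/x)$ for large $n$. Let $k_n\to\infty$. The lower bound follows from (U3). The upper bound follows from (U3) and Lemma B.3(i), once we know that $W$ is doubling.

To prove doubling, use that $r$ is not uniform to choose types $s,t$ and numbers
$$r_s<y<y_1<y_2<z<z_1<x<r_t.$$
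The interval $(w_n/z_1,w_n/y_2)$ has probability $1-o(1)$ under $f_{k_n,\lfloor zn\rfloor}$ and probability $o(1)$ under $f_{k_n,\lfloor xn\rfloor}$. By (U1), the ratio of the second density to the first is therefore $o(1)$ uniformly on $[w_n/y_2,1)$. Together with (6), this gives
$$\frac{p_s}{p_t}g_n(y)\le g_n(x)\le W(w_n/y_2)+o(g_n(z)).$$
Since $g_n(z)\le g_n(y)$, we get $0<g_n(y)\le CW(w_n/y_2)$ for large $n$. Thus $W>0$, and the lower bound in (11) gives $W(w_n/y_1)\le2CW(w_n/y_2)$.

Fix $\lambda>1$ and $b$ with $\lambda y_1<b<y_2$. Applying (10) with $v=bu$ yields $W(\lambda u)\le2CW(u)$ for all small $u$. Iterating shows that $W$ is doubling, which proves the claim.

Now let $s,t,\ell$ be as in the statement, and let $\ell'>\ell$. Choose $y>r_s$, $0<x<r_t$, and $\eta\in(0,1)$ with $\frac{(1+\eta)y}{(1-\eta)x}<e^{\ell'}$. For small $u$, take $n=n(uy/(1-\eta))$. By (10), (11), and (6),
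$$\phi(e^{\ell'}u)\ge\phi\big((1+\eta)w_n/x\big)\ge(1-o(1))\frac{p_s}{p_t}\phi\big((1-\eta)w_n/y\big)\ge(1-o(1))\frac{p_s}{p_t}\phi(u).\qquad∎$$

**Lemma B.5.** *If $\phi$ is regularly varying at $0$ with index $\theta\ge0$, then so is $W$.*

*Proof.* Only constant $k$ needs an argument. Substituting $u=1-e^{-z}$ in (2) gives $\Delta_k(a)=k\binom akL(a-k+1)$ for $a\ge k$, where
$$L(v)=\int_0^\infty e^{-vz}H(z)\,dz,\qquad H(z)=W(1-e^{-z})(1-e^{-z})^{k-1}.$$
Since $L$ is monotone, it is regularly varying at $\infty$ with index $-(\theta+k)$.

We use Karamata's Tauberian theorem with the monotone density theorem [6, §1.7]: a bounded, nonnegative, nondecreasing function whose Laplace transform is regularly varying at $\infty$ with index $-\sigma<0$ is regularly varying at $0$ with index $\sigma-1$. So $H$ has index $\theta+k-1$, and $W$ has index $\theta$. ∎

**Proof of part (i).** If the limit $r$ is uniform, take $\gamma=0$. Assume it is not.

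First suppose all shares are positive. By Lemma B.4, $\mathcal C$ contains the vectors $(\log(r_s/r_t),\log(p_s/p_t))$. This family is closed under negation, so $\mathcal C$ contains the group $G$ that it generates. If $G$ spanned $\mathbb R^2$, it would come within a bounded distance of every point, and so would meet the forbidden quadrant. Hence $G$ lies on a line.

This line is not vertical, because $r$ is not uniform. Its slope is not negative, because $G$ misses the quadrant. Its slope is not zero, because uniform $p$ gives uniform $r$ by Lemma B.1(iii). So the slope is some $\theta>0$, and $r_t\propto p_t^{1/\theta}$.

Now suppose $r_s=0<r_t$. Lemma B.4 gives
$$(\ell,\log(p_s/p_t))\in\mathcal C\qquad\text{for all }\ell\in\mathbb R.\tag{12}$$
Then $\mathcal C$ has no point with $c>0$, since a large multiple of such a point plus a suitable point from (12) would lie in the quadrant. By Lemma B.4, only the most likely types have positive shares. Their shares are equal, so $\gamma=\infty$.

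**Proof of part (ii).** If $p$ is non-lattice, then $G$ is dense in the line $c=\theta\ell$. Hence $\liminf\phi(\lambda u)/\phi(u)\ge\lambda^\theta$ for every $\lambda>0$. Replacing $\lambda$ by $1/\lambda$ gives the matching upper bound. Lemmas B.5 and B.2 now give $\mathcal D\in\mathcal T_\gamma$.

Suppose instead that every $\log(p_s/p_t)$ lies in $\tau\mathbb Z$. For $u>0$, define
$$\widetilde W(u)=u^\theta\exp\Big(\frac\tau{4\pi}\sin\frac{2\pi\theta\log u}\tau\Big).$$
The derivative of $\log\widetilde W$ in $\log u$ lies in $[\theta/2,3\theta/2]$. Let $\mathcal D$ have upper quantile function $Q(u)=\int_u^1d\widetilde W(z)/z$ on $(0,1]$. By Fubini's theorem, $W=\widetilde W$ on $(0,1]$. So $W$ is doubling but not regularly varying, and $\mathcal D\notin\mathcal T_\gamma$. Since $\widetilde W(e^{\gamma\tau}u)=e^\tau\widetilde W(u)$, the quantity $p_t\widetilde W(v/\rho_t)$ does not depend on $t$, for any $v>0$.

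Let $r$ be a limit point of the shares. Pass to a further subsequence on which $\log w_n$ converges modulo $\gamma\tau$ to some $\log v$. By (U3) and Lemma B.3(i),
$$g_n(x)/w_n^\theta\to g(x):=v^{-\theta}\,\mathbb E[\widetilde W(vY/x)].$$
The function $g$ is strictly decreasing, and $p_tg(\rho_t)$ does not depend on $t$. If $r\ne\rho$, choose $s,t,x$ with $r_s<\rho_s$ and $\rho_t<x<r_t$. Then (6) gives $p_sg(\rho_s)\le p_tg(x)<p_tg(\rho_t)$, a contradiction. So the sequence is $\gamma$-homogeneous at this $p$.

**Proof of part (iii).** Apply (12) to two types, and let $p_2/p_1\uparrow1$. This gives $\liminf\phi(\lambda u)/\phi(u)\ge1$ for all $\lambda>0$, so $\phi$ is regularly varying with index $0$. Apply Lemmas B.5 and B.2.

**Proof of part (iv).** If the limit is uniform and $p$ is not, Lemma B.4 puts a point $(0,c)$ with $c>0$ in $\mathcal C$. Its positive integer multiples show that $\phi$ is rapid. Conversely, if $\phi$ is rapid, then (6) forces a uniform limit. It remains to show that $\phi$ is rapid exactly when (Z) holds.

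Suppose (Z) fails. Then there are $K>0$ and $u_j\to0$ such that $W(u_j)>0$ and $W(v)\le e^{Kv/u_j}W(u_j)$ for all $v>0$. Take $a=\lceil2Kk/u_j\rceil$. By (U2) and (4), for large $j$,
$$\Delta_k(a)\le W(u_j)\,\mathbb E[e^{aB_{k,a}/(2k)}]\le2W(u_j),\qquad\Delta_k(2a)\ge(e^{-4Kk}-o(1))W(u_j).$$
So $\phi$ is not rapid.

Suppose (Z) holds. Fix $\delta<1$ with $W(\delta)>0$, and fix $c>0$ with $1-v\ge e^{-cv}$ on $[0,\delta]$. Let $z>0$ and $K>cz$. For large $a$, take $\lambda$ from (Z) at $u=z/a$. Applying (4) at $\min\{\lambda u,\delta\}$ gives
$$\Delta_k(a)\ge\frac{W(\delta)}\mu W(\lambda u)e^{-c\lambda z}\ge\frac{W(\delta)}\mu e^{K-cz}W(z/a).$$
Since $K$ is arbitrarily large, $W(z/a)=o(\Delta_k(a))$.

If $b/a\to\beta>1$, then $f_{k,b}/f_{k,a}\le(1+o(1))\beta^ke^{-(\beta-1)z}$ on $[z/a,1)$. Splitting the expectation in (2) at $z/a$ gives
$$\limsup\Delta_k(b)/\Delta_k(a)\le\beta^ke^{-(\beta-1)z}.$$
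Letting $z\to\infty$ shows that $\phi$ is rapid. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorems 1(i) and 2(iv), with Lemma B.1(iii) for uniform $p$. For necessity, apply Theorem 2(i) to one non-lattice $p$. If its exponent is finite, use part (ii) or (iv). If it is infinite, then (12) holds, so $\mathcal C$ has no point with $c>0$. Since $\mathcal C$ does not depend on $p$, Lemmas B.4 and B.1(iii) make the sequence $\infty$-homogeneous for every $p$. Now use part (iii). ∎

### B.6 Proof of Theorem 3

Let $\Delta'_k$ denote the marginal values under $\mathcal D'$. We show that both sides of the theorem are equivalent to
$$\Delta'_k(b)\Delta_k(a)\ge\Delta_k(b)\Delta'_k(a)\qquad\text{for all }k\ge1\text{ and }0\le a<b.\tag{13}$$

**The order on distributions.** Assume $\mathcal D\preceq\mathcal D'$. For $a\ge k$, the left side of (13) minus the right side equals
$$\iint_{u<v}\big[W'(u)W(v)-W(u)W'(v)\big]\big[f_{k,b}(u)f_{k,a}(v)-f_{k,b}(v)f_{k,a}(u)\big]\,du\,dv.$$
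Both brackets are nonnegative, the second by (U1). For $a<k$, the difference is $\mathbb E[W'(B_{k,b})W(1)-W(B_{k,b})W'(1)]\ge0$.

Conversely, assume (13), and let $0<u<v\le1$. Take $b=\lceil k/u\rceil$. Take $a=\lceil k/v\rceil$ if $v<1$, and $a=0$ if $v=1$. Letting $k\to\infty$ gives $W'(u)W(v)\ge W(u)W'(v)$, provided $W$ and $W'$ are continuous at $u$, and also at $v$ if $v<1$. Right-continuity extends this to all $u<v$.

**The order on allocations** (following [8]). Assume (13), and let $(a_t)$ and $(a'_t)$ be the two allocations. The sequence $(a'_t)$ is nonincreasing, since swapping an increasing pair would preserve optimality and raise it lexicographically.

If $\sum_{t\le i}a_t>\sum_{t\le i}a'_t$, there are $s\le i<t$ with $a_s>a'_s$ and $a_t<a'_t$. By (5),
$$p_s\Delta_k(a'_s)\ge p_s\Delta_k(a_s-1)\ge p_t\Delta_k(a_t)\ge p_t\Delta_k(a'_t-1).$$
Since $a'_s>a'_t-1$, (13) gives $p_s\Delta'_k(a'_s)\ge p_t\Delta'_k(a'_t-1)$. So moving an item from $t$ to $s$ keeps $(a'_t)$ optimal and raises it lexicographically, a contradiction.

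Conversely, suppose (13) fails at $k,a,b$. Then $b\ge k$. Choose two types with
$$\frac{\Delta'_k(b)}{\Delta'_k(a)}<\frac{p_2}{p_1}<\frac{\Delta_k(b)}{\Delta_k(a)}\le1,$$
and let $n=a+b+1$. By (5), type 1 receives at least $b+1$ items under $\mathcal D$ and at most $b$ under $\mathcal D'$. ∎

### B.7 Proofs of Propositions 2 and 3

**Proposition 2.** Under the hypothesis of (i), (U2) shows that $\Delta_k(a)$ is proportional to $d(a)^{-\theta}$ for $a\ge k$, where
$$d(a)=\left(\frac{\Gamma(a+1+\theta)}{\Gamma(a+1)}\right)^{1/\theta}.$$
By convexity, the slope of $\log\Gamma$ over $[a+1,a+1+\theta]$ lies between its slopes over $[a,a+1]$ and $[a+c,a+c+1]$. Hence $a\le d(a)\le a+c$.

Since $\sum_s(a_s-1)=n-m$, some type $s$ has $a_s-1\ge\rho_s(n-m)>k$. For any $t$, put $b=\max\{a_t,k\}$. By (5), $p_t\Delta_k(b)\le p_s\Delta_k(a_s-1)$, so
$$\frac{b+c}{\rho_t}\ge\frac{d(b)}{\rho_t}\ge\frac{d(a_s-1)}{\rho_s}\ge n-m.$$
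Thus $b>k$, and so $a_t=b\ge\rho_t(n-m)-c$. Summing over $T$ and over its complement proves (i).

For (ii), apply Theorem 3 to $\mathcal D$ and the distribution with upper quantile function $\int_u^1\theta z^{\theta-2}dz$. The latter has excess wealth $u^\theta$ on $(0,1]$, so (i) applies to it. ∎

**Proposition 3.** Let $r$ be a limit point of the shares. Apply Lemma B.3(iii) to (6), and let $y\downarrow r_s$ and $x\uparrow r_t$. This gives (1).

Suppose $r$ and $r'$ are distinct solutions of (1), with $r_s<r'_s$ and $r_t>r'_t$. Then
$$p_sW(\kappa/r'_s)\le p_sW((\kappa/r_s)-)\le p_tW(\kappa/r_t)\le p_tW((\kappa/r'_t)-)\le p_sW(\kappa/r'_s),$$
so equality holds throughout. Since $\bar F$ is continuous and $\bar F(0)=1$, $W$ is strictly increasing on $(0,1]$. The first and third equalities therefore force $\kappa/r'_s\ge1$ and $\kappa/r_t\ge1$. Then $p_s\mu=p_t\mu$, a contradiction.

So the solution is unique, and the shares converge to it. The vector $(1,0,\dots,0)$ solves (1) exactly when $p_2\mu\le p_1W(\kappa)$. ∎

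### B.8 Details of Example 1

Let $u_j=\Pr[N>j]$, so that $u_{j+1}/u_j\to0$. By (7),
$$\Delta_1(a)=\sum_{i\ge0}\ell_iu_i(1-u_i)^a,$$
where $\ell_i=1$ for $X=N$ and $\ell_i=2^{-i-1}$ for $X=1-2^{-N}$.

Fix $x,z>0$, take $n_j=\lceil z/u_j\rceil$ and $a=\lfloor xn_j\rfloor$, and divide the sum by $\ell_ju_j$. The term $i=j$ tends to $e^{-zx}$. The terms $i>j$ total at most $\sum_{i>j}u_i/u_j\to0$. Since $(1-u)^a\le2/(au)^2$, the terms $i<j$ total $O(\sum_{i<j}2^{j-i}u_j/u_i)\to0$.

By (6), every limit point along $n_j$ therefore satisfies $p_se^{-zr_s}\le p_te^{-zr_t}$ whenever $r_t>0$. For $p=(0.7,0.3)$, this forces
$$r_1=\min\Big\{1,\ \frac12+\frac{\log(7/3)}{2z}\Big\}.$$
As $z$ varies, this takes every value in $(\frac12,1]$. The set of limit points is closed, so it also contains $\frac12$. ∎
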